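\documentclass[10pt,oneside]{article}
\usepackage{times,geometry,amsmath,amssymb,amsthm,enumitem,titlesec,hyperref}
\titlelabel{\thetitle.\quad}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\n}{\mathcal{N}}
\newcommand{\vph}{\varphi}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\Reach}{Reach}

\title{A Short Proof of the Banach GRIM Convergence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short, self-contained proof of the convergence
theorem of Lyons and McLeod for their \emph{Greedy Recombination
Interpolation Method} (GRIM). We obtain the same bound on the number of
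steps and all the same conclusions about the sparse approximation that is
returned. We describe the \emph{reach} sets appearing in the theorem by a
single inequality, and we write each approximation as a reweighting of
the original terms. The theorem then follows from a one-line estimate and
a count of the inaccurate approximations. The proof also allows several
functionals to be added, and several shuffles to be tried, at each step.
An example shows that the bound is attained and that the constant
defining it cannot be lowered.
\end{abstract}

{\small \tableofcontents}

\section{Introduction}
\label{intro}
A linear combination of many features is expensive to evaluate, and it is
often worth replacing by a shorter one that takes nearly the same values
on the available data. The \emph{Greedy Recombination Interpolation
Method} (GRIM) of Lyons and McLeod \cite{LM22} does this when the
features lie in a Banach space and the data are linear functionals. It
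keeps a list of functionals, which it enlarges greedily in the manner of
the \emph{Generalised Empirical Interpolation Method} \cite{MM13}. After
each enlargement it uses \emph{recombination} \cite{LL12,Tch15} to find a
short combination that matches the target on the list.

The main theoretical result of \cite{LM22} is the \textbf{Banach GRIM
Convergence} Theorem 6.2. It bounds the number of steps by the greatest
length $N$ of a sequence of data in which each term lies outside the
\emph{reach} of its predecessors. It also controls the coefficients of
the output, and the error of the output at functionals beyond the data.
The proof in \cite{LM22} passes through three lemmata on influenced sets,
on separation and on the number of steps (Lemmas 6.4, 6.5 and 6.7 there).
The sequel \cite{LM24} treats a variant for Lipschitz functions, again by
way of a separation lemma. We know of no other proof of the Banach space
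theorem.

Our proof is three short paragraphs long and needs no supplementary
lemmata. It rests on the following three simplifications.
\begin{itemize}
\item The reach is defined in \cite{LM22} as a union of neighbourhoods of
varying radii, with a separate formula for exact recombination, and the
error on it is estimated in three cases. We eliminate the parameter of
the union, which leaves one inequality for both regimes
(cf. \eqref{reach}). The left-hand side of that inequality is itself a
bound for the error.
\item We record an approximation by the factors multiplying the original
terms. Sign changes and normalisations then never have to be made or
undone, and the assertions about coefficients become the constraints that
recombination preserves.
\item We count the approximations that fail the accuracy test, rather
than the steps. This gives the step bound and the accuracy of the output
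together, with no separate case $N=1$ and no argument by contradiction
about a step $N+1$.
\end{itemize}
Theorem 6.2 of \cite{LM22} assumes one new functional and one shuffle per
step, whereas the experiments in Section 7 of that paper use more. Our
proof needs neither assumption, so we state the theorem without them.

The underlying geometric idea, that a functional with large error must
lie outside the reach of those already matched, is due to Lyons and
McLeod and is built into their definition of $N$. Our contribution is a
more direct proof based on that idea. Similar reasoning is familiar from
cutting-plane and cutting-set methods \cite{Kel60,MB09} and from the
\emph{eluder dimension} \cite{RV13}. The expression by which we describe
the reach comes from the optimal recovery of a functional from inexact
data \cite{MO75,MR77}; see Theorem 4 of \cite{EF21} for a recent form.
The elimination argument behind recombination is the classical proof of
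Carath\'{e}odory's theorem \cite{Car11}. No result from any of these
works is assumed.

Section \ref{framework} fixes the setting. Section \ref{recomb} specifies
what recombination returns and proves that such an output can always be
found. Section \ref{alg} recalls the algorithm. The convergence theorem
is stated and proved in Section \ref{conv}, and Section \ref{example}
shows that it is sharp.

\section{Mathematical Framework}
\label{framework}
Throughout, $X$ is a real Banach space with dual $X^{\ast}$, and both
norms are written $\|\cdot\|$. We are given \emph{features}
$f_1,\ldots,f_{\n}\in X\setminus\{0\}$, coefficients
$a_1,\ldots,a_{\n}\in\R\setminus\{0\}$, a set of \emph{data}
$\Sigma\subset X^{\ast}$ of finite cardinality $\Lambda\geq 1$, and
tolerances $\ep>\ep_0\geq 0$. We put
\begin{equation}
\label{target}
  \vph:=\sum_{i=1}^{\n}a_if_i
  \qquad\text{and}\qquad
  C:=\sum_{i=1}^{\n}\|a_if_i\|>0.
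\end{equation}
The \emph{error} of $u\in X$ at $\sigma\in X^{\ast}$ is
$|\sigma(\vph-u)|$. We call $u$ \emph{accurate} if its error is at most
$\ep$ at every $\sigma\in\Sigma$, and \emph{inaccurate} otherwise. The
aim is to find an accurate linear combination of few features.

\section{Recombination Thinning}
\label{recomb}
Let $L\subset X^{\ast}$ be finite. By an \emph{$L$-thinning} of $\vph$ we
mean a combination $u=\sum_{i=1}^{\n}w_ia_if_i$ such that
\begin{enumerate}[label=(T\arabic*)]
\item\label{T1} every $w_i$ is non-negative, and at most $\#L+1$ of them
are non-zero;
\item\label{T2} $\sum_{i=1}^{\n}w_i\|a_if_i\|=C$;
\item\label{T3} the error of $u$ is at most $\ep_0$ at every member of
$L$.
\end{enumerate}
This is what the algorithm of \cite{LM22} requires recombination to
return. There $u$ is expanded in the unit vectors $a_if_i/\|a_if_i\|$, so
its weights are the numbers $w_i\|a_if_i\|$. As in \cite{LM22}, the
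tolerance $\ep_0$ allows for numerical error and enters only in
\ref{T3}. Our analysis applies to any implementation of recombination
with these properties. The following classical argument provides one.

\begin{lemma}[\textbf{Existence of Thinnings}]
\label{thin}
For every finite $L\subset X^{\ast}$ there is an $L$-thinning of $\vph$
whose error vanishes on $L$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{thin}]
Set $v_i:=\big(\|a_if_i\|,(\sigma(a_if_i))_{\sigma\in L}\big)\in
\R^{\#L+1}$. We need a solution of $\sum_i w_iv_i=\sum_i v_i$ that
satisfies \ref{T1}. Start from the solution $w=(1,\ldots,1)$. If more
than $\#L+1$ of the $w_i$ are positive, there is a non-trivial linear
relation $\sum_{i:\,w_i>0}z_iw_iv_i=0$. Scale it so that
$\max_i z_i=1$, for instance by dividing by a coefficient of largest
modulus. Replacing each positive $w_i$ by $(1-z_i)w_i$ gives a
non-negative solution with fewer positive entries. Repeat until \ref{T1}
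holds.
\end{proof}

\section{The Banach GRIM Algorithm}
\label{alg}
In this terminology, the algorithm from Section 4 of \cite{LM22} reads as
follows.
\vskip 4pt
\noindent\textbf{Banach GRIM}

\noindent
Choose a maximum number of steps $M\in\Z_{\geq1}$, batch sizes
$k_1,\ldots,k_M\in\{1,\ldots,\Lambda\}$ and shuffle numbers
$s_1,\ldots,s_M\in\Z_{\geq1}$. Start from $u_0:=0$ and
$L_0:=\varnothing$. Step $t=1,2,\ldots$ has three parts.
\begin{enumerate}[label=(\Alph*)]
\item \emph{Extension.} Rank $\Sigma$ in decreasing order of the error of
$u_{t-1}$, breaking ties arbitrarily. Let $L_t$ be the union of $L_{t-1}$
and the first $k_t$ functionals in this ranking.
\item \emph{Recombination.} Compute an $L_t$-thinning of $\vph$ for each
of $s_t$ random orderings of $L_t$. Among these, let $u_t$ be one whose
largest error on $\Sigma$ is least.
\item \emph{Test.} If $u_t$ is accurate, or if $t=M$, stop and return
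$u_t$.
\end{enumerate}
The further restriction $k_1+\ldots+k_M\leq\min\{\n-1,\Lambda\}$ is
imposed in \cite{LM22}, but we shall not need it.

We call $u_1,u_2,\ldots$ the \emph{iterates} of the run. For each
$t\geq0$ such that $u_t$ is defined, let $\sigma_{t+1}\in\Sigma$ be a
functional at which the error of $u_t$ is largest. If step $t+1$ takes
place, we take the one ranked first in that step. For every iterate $u_t$
we then have
\begin{equation}
\label{list}
  \sigma_1,\ldots,\sigma_t\in L_t
  \qquad\text{and}\qquad
  \#L_t\leq k_1+\ldots+k_t.
\end{equation}

\section{Convergence Analysis}
\label{conv}

\subsection{Notation and Conventions}
\label{notation}
For a finite set $L\subset X^{\ast}$ and constants $c>0$ and
$\alpha>\beta\geq0$, we define
\begin{equation}
\label{reach}
  \Reach(L,c,\alpha,\beta):=
  \Big\{\eta+\sum_{\rho\in L}\lambda_\rho\rho ~:~
  \eta\in X^{\ast},~\lambda\in\R^L,~
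  c\|\eta\|+\beta\|\lambda\|_1\leq\alpha\Big\},
\end{equation}
where $\|\lambda\|_1:=\sum_{\rho\in L}|\lambda_\rho|$.

This is the $l^1$ reach of Subsection 6.1 of \cite{LM22}. For $\beta=0$,
both are the set of functionals within $\alpha/c$ of an element of
$\Span(L)$. For $\beta>0$, the definition in \cite{LM22} asks that
$\|\lambda\|_1\leq\tau$ and $\|\eta\|\leq(\alpha-\tau\beta)/c$ for some
$\tau\in[0,\alpha/\beta]$. These conditions imply the inequality in
\eqref{reach}, and they follow from it on taking $\tau=\|\lambda\|_1$.

As in \cite{LM22}, let $N=N(\Sigma,C,\ep,\ep_0)$ be the greatest length
$d$ of a sequence $\rho_1,\ldots,\rho_d\in\Sigma$ such that
\begin{equation}
\label{escape}
  \rho_{j+1}\notin\Reach\big(\{\rho_1,\ldots,\rho_j\},2C,\ep,\ep_0\big)
  \qquad\text{for } 1\leq j<d.
\end{equation}
Since $\ep_0<\ep$, each of these reach sets contains
$\rho_1,\ldots,\rho_j$. The terms of such a sequence are therefore
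distinct, so $N$ is well defined and $1\leq N\leq\Lambda$.

\subsection{Main Theoretical Result}
\label{main}

\begin{theorem}[\textbf{Banach GRIM Convergence}]
\label{thm}
In the setting of Section \ref{framework}, run the \textbf{Banach GRIM}
algorithm with $M\geq N$ and with any batch sizes and shuffle numbers.
Then the run stops after $n$ steps for some $n\in\{1,\ldots,N\}$. With
$\kappa:=k_1+\ldots+k_n$, its output $u$ has the following properties.
\begin{enumerate}[label=\textup{(\Roman*)}]
\item\label{acc} For every $\sigma\in\Sigma$ we have
$|\sigma(\vph-u)|\leq\ep$.
\item\label{rob} For every $A>1$ and every
$\sigma\in\Reach(\Sigma,2C,A\ep,\ep)$ we have
$|\sigma(\vph-u)|\leq A\ep$.
\item\label{coef} There are $c_1,\ldots,c_{\kappa+1}\in\R$ and
$e(1),\ldots,e(\kappa+1)\in\{1,\ldots,\n\}$ such that
\begin{equation}
\label{expansion}
  u=\sum_{s=1}^{\kappa+1}c_sf_{e(s)}
  \qquad\text{and}\qquad
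  \sum_{s=1}^{\kappa+1}|c_s|\,\|f_{e(s)}\|=C,
\end{equation}
and $c_sa_{e(s)}\geq0$ for every $s$. In particular, if every $a_i$ is
positive then every $c_s$ is non-negative.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem 6.2 of \cite{LM22} is the case in which
$M=\min\{\n-1,\Lambda\}$ and $k_t=s_t=1$ for all $t$, so that
$\kappa=n$. Its hypothesis $N\leq M$ is the same as ours.
\end{remark}

\begin{remark}
The packing bound of \cite{LM22} can be read off from \eqref{reach}. If a
sequence satisfies \eqref{escape} and $i<j$, then the decomposition
$\rho_j=(\rho_j-\rho_i)+\rho_i$ gives
$2C\|\rho_j-\rho_i\|+\ep_0>\ep$. Hence $N$ is at most the
$(\ep-\ep_0)/2C$-packing number of $\Sigma$.
\end{remark}

\subsection{Proof of Main Theoretical Result}
\label{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
By \eqref{target}, \ref{T1} and \ref{T2}, the target $\vph$ and every
iterate $u_t$ have norm at most $C$. So if the error of $u_t$ is at most
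$\beta$ on a finite set $L$, then every
$\sigma\in\Reach(L,2C,\alpha,\beta)$, written as in \eqref{reach},
satisfies
\begin{equation}
\label{key}
  |\sigma(\vph-u_t)|
  =\Big|\eta(\vph-u_t)+\sum_{\rho\in L}\lambda_\rho\,\rho(\vph-u_t)\Big|
  \leq 2C\|\eta\|+\beta\|\lambda\|_1\leq\alpha.
\end{equation}

An accurate iterate ends the run, so the inaccurate iterates are
$u_1,\ldots,u_m$ for some $m\geq0$. For $1\leq t\leq m$, the error of
$u_t$ exceeds $\ep$ at $\sigma_{t+1}$, while by \eqref{list} and \ref{T3}
it is at most $\ep_0$ at $\sigma_1,\ldots,\sigma_t$. By \eqref{key},
therefore,
$\sigma_{t+1}\notin\Reach(\{\sigma_1,\ldots,\sigma_t\},2C,\ep,\ep_0)$.
Thus $\sigma_1,\ldots,\sigma_{m+1}$ satisfies \eqref{escape}, and
$n:=m+1\leq N\leq M$. Hence step $n$ takes place, and its iterate
$u=u_n$ is accurate and is returned. This proves the step bound and
\ref{acc}.

Property \ref{rob} is now \eqref{key} with $t=n$, $L=\Sigma$,
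$\alpha=A\ep$ and $\beta=\ep$. Property \ref{coef} restates \ref{T1} and
\ref{T2}: since $\#L_n\leq\kappa$, we may take the $c_s$ to be the
non-zero numbers $w_ia_i$, padded with zeros.
\end{proof}

\begin{remark}
The proof uses the greedy rule only to ensure that the error of an
inaccurate iterate $u_t$ exceeds $\ep$ at $\sigma_{t+1}$. The theorem
therefore holds for any extension rule that starts from a non-empty
$L_1\subset\Sigma$ and afterwards adds, at each step, some functional in
$\Sigma$ at which the current error exceeds $\ep$, possibly with others.
In this case $\kappa$ is read as $\#L_n$.
\end{remark}

\section{An Extremal Example}
\label{example}
This section is not needed for the proof. It shows that a run can take
exactly $N$ steps, and that the factor $2$ in \eqref{escape} cannot be
reduced.

Fix $d\geq2$ and $0\leq\ep_0<\ep<2$, and choose $\delta>0$ with
$2d\delta<\min\{1,2-\ep\}$. Let $X$ be $\R^d$ with the maximum norm, and
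let $\Sigma$ consist of the coordinate functionals $\pi_1,\ldots,\pi_d$.
For $0\leq i\leq d$, let $f_i$ have its first $i$ coordinates equal to
$1$ and the others equal to $-1$. Put
\begin{equation}
  g_t:=\delta(f_0+\ldots+f_{t-1})+(1-t\delta)f_t
  \quad\text{for } 1\leq t\leq d,
  \qquad\text{and}\qquad \vph:=g_d.
\end{equation}
Then $\n=d+1$, $\Lambda=d$ and $C=1$. Moreover
$\pi_j(\vph)=1-2j\delta>0$, and
\begin{equation}
\label{errors}
  \pi_j(\vph-g_t)=
  \begin{cases}
    0 & \text{if } j\leq t,\\
    2-2j\delta>\ep & \text{if } j>t.
  \end{cases}
\end{equation}
So $g_t$ is a $\{\pi_1,\ldots,\pi_t\}$-thinning of $\vph$. It is a
possible result of the elimination in Lemma \ref{thin}: the features
$f_t,\ldots,f_d$ have the same norm and the same first $t$ coordinates,
so the weights of $f_{t+1},\ldots,f_d$ can be moved onto $f_t$ one at a
time.

Take $M=d$ and $k_t=s_t=1$ for all $t$. The first functional selected is
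$\pi_1$. By \eqref{errors}, if $u_t=g_t$ with $t<d$, then $u_t$ is
inaccurate and the next functional selected is $\pi_{t+1}$. Hence
$g_1,\ldots,g_d$ are the iterates of a run with $d$ steps. Since
$N\leq\Lambda=d$, Theorem \ref{thm} applies and gives $N=d$, so the bound
is attained.

Finally, suppose that $2C=2$ were replaced in \eqref{escape} by some
$c\in(0,2)$, and take $\ep=c$. Each $\pi_j$ has norm $1$, so it would lie
in every reach set, with $\eta=\pi_j$ and $\lambda=0$. The resulting
bound would be one step, whereas the run above takes $d$.

\end{document}
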